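# Breiman's random forest is inconsistent on skewed noise: A bias that persists in every dimension D ≥ 2

Claude

*Autonomous unpublished manuscript*

## Abstract

Breiman's random forest and the data-driven multinomial random forest (DMRF) use the same observations to choose splits and to label leaves, and both are run with a fixed node size. We prove that in this form they are inconsistent for regression, even when there is no signal. Let $X$ be uniform on $[0,1]^D$, $D\ge2$, and let $Y$ be an independent Bernoulli variable with a small fixed mean $\eta$. If fewer than $D$ features are examined at each node, the mean prediction is asymptotically at most $(1-c)\eta$, with $c>0$. This holds for every fixed node size, any number of trees and any subsample size tending to infinity. For Breiman's forest it also holds with the bootstrap. The proof combines an exact symmetry of data-dependent trees with a lemma stating that no recursive partition, however it is chosen, can concentrate its cells on rare configurations.

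## 1. Introduction

Random Forest (BreimanRF) [2] averages greedy trees grown on resampled data. In its usual regression form, it examines about a third of the features at each node and stops splitting at a node size of five. A basic theoretical question is whether this procedure converges to the regression function on simple distributions.

Chen, Wang and Lei [1] proposed DMRF as a variant close to BreimanRF. Earlier consistent variants keep the observations that choose the splits apart from those that label the leaves. DMRF removes this separation, and mixes greedy splits with splits drawn from a softmax distribution. Its consistency theorems ask that the node size satisfy $k_n/\log n\to\infty$, whereas its experiments take $k_n=5$. One might hope that averaging over trees closes this gap, because in dimension at least two the trees can spread their weight over an increasing number of observations.

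In this paper we show that it does not. Using the labels twice creates a bias that does not vanish as $n\to\infty$. It occurs with uniform features, a constant regression function and bounded independent noise. Since it concerns the mean of a single tree, neither more trees nor smaller subsamples can remove it.

## 2. Related work

Denil et al. [3], Wang et al. [4] and Bai et al. [5] obtain consistency with sample splitting and growing leaves; see [6] for recent results of this kind. Klusowski and Tian [7] treat greedy forests of limited depth. Scornet, Biau and Vert [8] treat fully grown subsampled forests in additive models, assuming Gaussian noise and an additional decorrelation hypothesis. Arnould, Boyer and Scornet [9] prove consistency of interpolating median forests, whose splits ignore the labels. Their experiments suggest that BreimanRF is consistent too.

Several negative results are known. Biau, Devroye and Lugosi [10] construct a special distribution on which greedy splits miss the signal. Tang, Garreau and von Luxburg [11] study failures caused by absent or excessive subsampling. The recent preprint [12] exhibits nonvanishing variance for deep forests, and attributes it to tree geometry and the bootstrap rather than to the splitting criterion. Our result concerns the integrated mean, and the splitting criterion is its cause.

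The closest work is on bias. Wager and Athey [13] observe in simulations that rare outliers bias adaptive forests near the corners of the cube. Cattaneo, Klusowski and Yu [14] prove uniform-norm lower bounds for adaptive trees, and note unbiasedness under symmetric noise. Phelps, Lizotte and Woolford [15] analyze a tree trained on a sample with a single positive observation. Inconsistency requires a fixed distribution, hence a number of positives proportional to $n$ and an unbounded number of noise-driven splits above each leaf. Controlling those splits is the main task here.

Two ingredients are borrowed. Lemma 3.1(a) is the boundary-point property of Fayyad and Irani [16], for the variance criterion. Lemma 3.3 uses the two-bad-blocks renormalization familiar from percolation theory.

Section 3 defines the algorithms and states the lemmas and the theorem. Section 4 discusses the result, and Section 5 concludes. The proofs are in the Appendix.

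## 3. Inconsistency of BreimanRF and DMRF

### 3.1 The algorithms

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]^D$, $D\ge2$, and $Y$ is Bernoulli$(\eta)$ and independent of $X$. The regression function is the constant $\eta$. We call an observation *positive* if $Y_i=1$ and *negative* otherwise.

#### 3.1.1 Training sample sampling

Each tree uses one of two schemes.

- **(S1)** A subset of the sample, chosen independently of the data, whose size tends to infinity in probability. This includes the full sample and the Bernoulli sampling of [1].
- **(S2)** The bootstrap of size $n$.

The *weight* of a sampled point is its multiplicity. For a node $A$, let $w(A)$ be its total weight, $s(A)$ the weight of its positives, and $\bar Y_A=s(A)/w(A)$.

#### 3.1.2 Split point training process

A *cut* consists of a coordinate and a position between two consecutive points of the node in that coordinate. With subscripts $L,R$ for the two children, its gain is the reduction in the sum of squared errors,

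$$\frac{s_L^2}{w_L}+\frac{s_R^2}{w_R}-\frac{s^2}{w}=\frac{w_Lw_R}{w}(\bar Y_L-\bar Y_R)^2. \tag{1}$$

For binary labels this is equivalent to the Gini criterion. We weight the children as in CART and in equation (1) of [1]; equation (5) of [1] is printed without these weights.

Fix $1\le d<D$, $p\in(0,1]$, $B_1,B_2\in[0,\infty)$ and a node size $k$. At each node, $d$ coordinates are drawn uniformly without replacement.

- With probability $p$ the cut is *greedy*. It maximizes (1) over these coordinates, with ties broken uniformly.
- Otherwise it is a *softmax* cut. The best gains of the coordinates are rescaled to $[0,1]$, and a coordinate is drawn with probability proportional to $\exp(B_1\cdot\text{rescaled gain})$. A cut in that coordinate is then drawn in the same way using $B_2$. Equal gains give a uniform draw.

Thus, in a node with $N$ points, each cut in the coordinate chosen by a softmax step has probability between $e^{-B_2}/(N-1)$ and $e^{B_2}/(N-1)$.

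The threshold lies at a fixed fraction $\lambda\in[0,1]$ of the way between the two points. BreimanRF uses $\lambda=1/2$, and a threshold at an observed value corresponds to $\lambda=0$. A node is a leaf if it has fewer than $k$ observations or if its labels are all equal.

BreimanRF is the case $p=1$, with either sampling scheme. DMRF uses (S1) and $d=\lfloor\sqrt D\rfloor$. We consider (S2) only when $p=1$.

#### 3.1.3 Leaf node label determination

A tree predicts $\hat y(x)=\bar Y_A$, where $A$ is the leaf containing $x$. The forest $f_n$ averages $M$ such trees. The number $M$ may depend on $n$ or be infinite.

**Definition 3.1.** The forest is *weakly consistent* if $E(f_n(X)-\eta)^2\to0$. It is *strongly consistent* if the same expectation, conditional on the training data, tends to zero almost surely.

### 3.2 Inconsistency proof

In the lemmas we take $\lambda=1/2$ and use either the full sample or the bootstrap. The proof of the theorem reduces the other cases to these. We write $|R|$ for the volume of an axis-parallel box and $\Gamma R$ for its concentric dilate by the factor $\Gamma\ge1$. Constants $C$ may change from line to line and never depend on $n$ or $\eta$.

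We realize the sample through a Poisson process of intensity $n$ on $\mathbb R^D$ with independent Bernoulli$(\eta)$ labels, conditioned to have $n$ points in the unit cube. For the bootstrap, we attach independent Poisson$(1)$ weights, also condition the total weight in the cube to be $n$, and delete the points of weight zero. The conditioning event has probability at least $1/(Cn)$. Points outside the cube are auxiliary, and the tree never sees them.

Let $\nu$ be the intensity of the retained points, so $\nu=n$ or $\nu=(1-e^{-1})n$. Put

$$m=\eta\nu,\qquad u=1/m.$$

Thus $u$ is the volume per positive point.

A cut *touches* the two points between which it passes. A touched point remains extreme on that side in every later node containing it. Hence a point is touched at most $2D$ times, and at most $2D$ points of a node have been touched by earlier cuts.

**Lemma 3.1.** Consider a greedy cut in a node $A$.

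(a) It touches a positive.

(b) If $\bar Y_A\le1/2$ and the cut also touches a negative, the child containing that negative has weight at least $w(A)/(5s(A)^2)$.

The next two lemmas concern arbitrary finite recursive partitions of the cube by axis-parallel cuts. For $0<v\le1$, call a node *$v$-light* if its volume is less than $v$. The other nodes fall into *segments*, which are maximal chains of nested nodes with the same value of $\lfloor |A|/v\rfloor$.

A segment with top $A_{\rm top}$ and bottom $A_{\rm bot}$ has $2D$ *slabs*, namely the parts of $A_{\rm top}$ beyond each face of $A_{\rm bot}$. Let $\mathcal C(v)$ consist of all slabs and all $v$-light children of bottoms of segments.

**Lemma 3.2.** The family $\mathcal C(v)$ has at most $(4D+4)/v$ boxes, each of volume less than $v$. Apart from boundaries, a point lies in at most $D$ of them. Every $v$-light node is contained in one of them. If $v'\le 1$ is an integer multiple of $v$, every box of $\mathcal C(v)$ is contained in a box of $\mathcal C(v')$.

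**Lemma 3.3.** Let *bad* be a property of a box, determined by the marked points in it and preserved when the box is enlarged. Fix $\Gamma\ge1$ and a power of two $H$, and let $V$ be a fixed multiple of $1/n$. Suppose that, for the unconditioned Poisson process, every box of volume at most $(4\Gamma)^DV$ is bad with probability at most $H^{-4}$. Then, with probability $1-o(n^{-2})$, every recursive partition satisfies

$$\Big|\bigcup\{Z\in\mathcal C(V):\Gamma Z\text{ is bad}\}\Big|\le C\,\Gamma^DH^{-1/2},$$

where $C$ depends only on $D$. For the conditioned process, the same holds with probability tending to one.

The bound in Lemma 3.3 does not depend on $n$. A direct union bound over the shapes of cells would cost a power of $\log n$, and would not allow $\eta$ to stay fixed.

We now describe what happens to a positive point along its path from the root to its leaf. Fix constants $r\ge1$, $\varepsilon\in(0,1/2)$ and $\alpha>0$, and let $K$ be the power of two in $[\eta^{-\alpha},2\eta^{-\alpha})$.

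**Definition 3.2.** A positive $i$ is *eligible* if it reaches a node $A$ with $s(A)\le r$ and $w(A)\le r/\eta$ after being touched at most once. It is *steered* if, from the first such node on, every cut on its path is greedy, and every drawn set of coordinates omits the coordinate in which $i$ was most recently touched, if there is one.

Suppose that $i$ is touched from both sides in the coordinate $j$ of the last cut on its path, so that its leaf contains only $i$. For a box $A$, let $Q_A$ be its cross-section, that is, its projection on the coordinates other than $j$. Let $\rho_i\le1$ be the cross-sectional volume at the second of the two touches divided by that at the first.

For each of the two touches, made at a node $A$, define two sets.

- $I$ is the interval of length $K/(\nu|Q_A|)$ adjacent to $X_{ij}$ on the side of the touch, with $X_{ij}$ excluded.
- $Q\supset Q_A$ is a box of volume $K|Q_A|$ that is nested with every cross-section on the path. We choose it by interpolating linearly between successive cross-sections, and by dilating the root's cross-section if necessary.

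Among the negatives of weight $w$ in $I\times Q$, auxiliary points included, let $P_w$ count all of them and let $n_w$ count those in $A$. Let $P_w(t)$ count those within distance $t/(\nu|Q_A|)$ of $X_{ij}$ in coordinate $j$.

**Definition 3.3.** Such a positive is *clean* if (C1) and (C2) hold for both touches, and (C3) holds.

- **(C1)** $I\times Q$ contains no positive. The node $A$ has a point with $j$-th coordinate in $I$, and a point with $j$-th coordinate beyond $I$.
- **(C2)** $\sum_w n_wP_w(t)/P_w\ge(1-\varepsilon)t-\varepsilon$ for $0\le t\le K$, where $0/0=0$.
- **(C3)** If $i$ is steered, then $\rho_i\le1-1/(6r^2)$.

**Lemma 3.4.** There is $\alpha>0$, depending only on $D,p,B_2$, such that for all fixed $r,\varepsilon,k$,

$$\limsup_{n\to\infty}E\Big|\bigcup\{\text{leaves containing a positive that is not clean}\}\Big|=o(\eta)\quad\text{as }\eta\to0.$$

**Lemma 3.5.** If $\mathcal N_i$ denotes the leaf of $i$, then

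$$E\sum_{i\text{ clean}}|\mathcal N_i|\le\frac{e^\varepsilon}{1-\varepsilon}\cdot\frac1\nu\,E\sum_{i\text{ clean}}\frac{1+\rho_i}{2}.$$

**Lemma 3.6.** There are $r$ and $c_0>0$, depending only on $D,p$, such that for all small $\eta$ and all sufficiently large $n$, the expected number of steered positives is at least $c_0m$.

An unbiased tree would give each isolated positive a volume of $1/\nu$ on average. Lemma 3.5 shows that clean positives receive essentially no more than this, and that steered ones receive less. Lemma 3.6 shows that a fixed fraction are steered. Together they give the main result.

**Theorem 3.1.** Fix $D\ge2$, $1\le d<D$, $p\in(0,1]$, $B_1,B_2\ge0$ and $k$. There are $c=c(D,p)>0$ and $\eta_0>0$ such that, for every fixed $\eta\in(0,\eta_0]$, every forest of Section 3.1 satisfies

$$\limsup_{n\to\infty}Ef_n(X)\le(1-c)\eta,\qquad \liminf_{n\to\infty}E(f_n(X)-\eta)^2\ge c^2\eta^2.$$

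In particular, BreimanRF and DMRF with a fixed node size are neither weakly nor strongly consistent on this distribution.

## 4. Results and discussion

### 4.1 The source of the bias

The following informal calculation is not used in the proofs. Take $D=2$, $d=1$, $p=1$ and a single positive among $N$ points.

The first cut touches the positive and leaves it a margin of half a spacing. With probability $1/2$, the next cut uses the same coordinate and isolates the point, so that $\rho=1$. Otherwise the other coordinate is cut, and the node shrinks by a factor with mean $1/4$. The first margin was fitted to the larger node and is now too thin. The third cut isolates the point, and uses this thin margin with probability $1/2$.

Thus $E\rho\approx13/16$, and the expected leaf volume is about $29/(32N)$ instead of $1/N$.

### 4.2 Consequences

The usual choices $d=\max(\lfloor D/3\rfloor,1)$ and $d=\lfloor\sqrt D\rfloor$ satisfy $d<D$ whenever $D\ge2$. The theorem therefore covers BreimanRF with its standard regression settings. It also covers DMRF with the settings of [1]: $k=5$, $p=1/2$, $B_1=B_2=5$ and sampling probability $1-1/e$.

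Regression forests applied to binary labels are used to estimate class probabilities [17]. The theorem shows that they can underestimate the probability of a rare event by a fixed proportion, however much data is collected.

A tree that averages a separate estimation sample in each leaf is unbiased in our model, provided every leaf receives an estimation point. Removing this separation is the central change made in [1]. At a fixed node size, that change has an asymptotic cost.

## 5. Conclusions and future works

The main contributions are the following.

① BreimanRF and DMRF with a fixed node size and feature subsampling are inconsistent in every dimension $D\ge2$, on uniform features and independent bounded noise.

② The failure is a bias of the individual trees, so it survives subsampling and averaging.

③ Lemma 3.3 transfers local probability estimates to arbitrary adaptive partitions with no loss in $n$.

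The constant $c$ obtained here is very small, and its true value remains open. The proof does not cover $d=D$, $p=0$, or a rule that forces both children to contain several points. It also does not decide whether the majority vote is Bayes consistent for classification.

## Appendix

### The proof of Lemma 3.1

With $s_L,s_R$ fixed, the function $g(x)=s_L^2/x+s_R^2/(w-x)$ is strictly convex, since a node that is split contains a positive. A cut between two negatives therefore has smaller gain than one of the two neighboring positions. That position is a proper cut, because an empty child gives gain zero. This proves (a).

For (b), let the negative be on the right, and put $\theta=w_R/w$.

Suppose that $s_R>0$. We have $g'(w_L)=\bar Y_R^2-\bar Y_L^2$, and moving the negative to the left cannot increase the gain. Hence $\bar Y_R\le\bar Y_L$. It follows that $1/(\theta w)\le\bar Y_R\le s/w$, so $\theta\ge1/s$.

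Suppose that $s_R=0$. The gain is then $s^2\theta/(w(1-\theta))$. As the cut moves through the node, the quantity $\Delta=s_L-\bar Y_Aw_L$ vanishes at both ends and jumps by at least $1/2$ at a positive. Some proper cut therefore has $|\Delta|\ge1/4$, and its gain is $w\Delta^2/(w_Lw_R)\ge1/(4w)$. Comparing the gains gives $\theta\ge1/(4s^2+1)$. □

### The proof of Lemma 3.2

Let $h=\lfloor|A|/v\rfloor\ge1$. At most one child of $A$ has the same value of $h$, and in that case the other child is $v$-light. The children of the bottom of the segment have values $h_1,h_2<h$ with $h_1+h_2\le h$. By induction, the subtree of $A$ has at most $2h-1$ segments. Each segment contributes at most $2D+2$ boxes, which gives the count.

A slab lies in $A_{\rm top}\setminus A_{\rm bot}$, which has volume less than $v$. These differences and the light children of bottoms are pairwise disjoint. A point lies in at most $D$ slabs of one segment.

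A maximal $v$-light node is either a child of a bottom or is cut off within a segment. In the latter case it lies in the slab on the side from which it was cut.

Finally, $\lfloor|A|/v'\rfloor$ is constant along a $v$-segment. If this value is zero, the top of the segment is $v'$-light. Otherwise the segment is part of a $v'$-segment, and each of its slabs lies in the corresponding larger slab. □

### The proof of Lemma 3.3

We may assume $H\ge C'\Gamma^{2D}$ for a large $C'=C'(D)$, since otherwise the bound is trivial. Put

$$H_t=2^tH,\qquad V_0=V,\qquad V_{t+1}=H_tV_t,\qquad G_t=C(\Gamma\log H_t)^D.$$

Call a box $R$ *$0$-bad* if $\Gamma R$ is bad. Call it *$(t+1)$-bad* if its $t$-bad sub-boxes of volume at most $V_t$ have a union of volume greater than $4^DG_tV_t$. Each of these properties is preserved under enlargement and depends only on the points in $\Gamma R$. Let $\delta_t$ be the supremum of $P(R\text{ is }t\text{-bad})$ over boxes with $|R|\le4^DV_t$.

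Fix $R$ of volume $4^DV_{t+1}$. A sub-box of volume at most $V_t$ can be enlarged within $R$ to volume $V_t$. Each of its sides is then covered by at most two consecutive dyadic subintervals of the side of $R$, whose common length is between one and two times that of the covered side. The sub-box thus lies in a *standard* box of volume at most $4^DV_t$.

There are at most $(C\log H_t)^D$ dyadic shapes, and at most $CH_t$ standard boxes of each shape. Sorting their positions by residues, we divide the standard boxes into at most $G_t$ families, in each of which the $\Gamma$-dilates are disjoint.

If $R$ is $(t+1)$-bad, more than $G_t$ standard boxes are $t$-bad, so two of them belong to one family. By independence,

$$\delta_{t+1}\le G_t(CH_t)^2\delta_t^2\le H_t^3\delta_t^2.$$

The numbers $a_t=8H_t^3\delta_t$ satisfy $a_{t+1}\le a_t^2$ and $a_0\le1/2$. Hence $a_t\le2^{-2^t}$.

Let $t_*$ be the last index with $V_{t_*}\le1$. It is of order $\sqrt{\log n}$. By a union bound over standard boxes, the probability that the cube contains a $t_*$-bad box of volume at most $V_{t_*}$ is at most $a_{t_*}=o(n^{-2})$. Suppose that it contains none, and take any recursive partition.

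By Lemma 3.2, a $0$-bad box $Z_0\in\mathcal C(V_0)$ starts a chain $Z_0\subset\dots\subset Z_{t_*}$ with $Z_t\in\mathcal C(V_t)$. For some $t$, the box $Z_t$ is $t$-bad while $Z_{t+1}$ is not $(t+1)$-bad. The union of all such boxes $Z_t$ has volume at most

$$\sum_{t<t_*}\frac{4D+4}{V_{t+1}}\,4^DG_tV_t\le C\sum_{t\ge0}\frac{G_t}{H_t}\le C\,\Gamma^DH^{-1/2}.$$

Conditioning multiplies the failure probability by at most $Cn$. □

### The proof of Lemma 3.4

Put $L=\log(1/\eta)$, and take $\eta$ small throughout. For the purpose of applying Lemmas 3.2 and 3.3, extend the tree by bisecting its leaves until every piece has volume less than $u$. A bisection always ends a segment, so only actual cuts occur within segments.

**Step 1. Two exceptional sets.**

Call a box *regular* if, in every sub-box, each of the following differs from its Poisson mean $\mu$ by at most $L^2(1+\sqrt\mu)$:

- the number of positives;
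- the number of negatives;
- the number of negatives of each weight $w\le L$;
- the total weight.

A box with $\nu|R|\le\eta^{-2}$ is irregular with probability at most $\eta^{-C}e^{-L^2/C}$. To see this, bracket its sub-boxes by boxes of a grid of relative mesh $\eta^4$, and apply Bernstein's inequality.

Call a box *crowded* if it contains two positives that differ, in some coordinate, by less than $K^{-b}$ times the corresponding side. This has probability at most $D(m|R|)^2K^{-b}$.

Irregularity and crowding are both preserved under enlargement. Apply Lemma 3.3 to them with $V=K^5u$ and $\Gamma=4K$, taking $b=b(D)\ge4$ large and $\alpha$ small. With probability tending to one, the resulting unions $U_1$ and $U_2$ satisfy

$$|U_1|\le\eta^2,\qquad |U_2|\le1/K. \tag{2}$$

We work on this event.

A leaf containing a positive has fewer than $k$ negatives. If its volume exceeds $L^5/\nu$, then it, or each of its bisection pieces, is an irregular $V$-light node. Such a leaf lies in $U_1$.

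It therefore suffices to show that the expected number of positives that are not clean, and whose leaves are not contained in $U_1$, is $O(m/K)$. The volume in the lemma is then at most $\eta^2+O(\eta L^5/K)=o(\eta)$.

**Step 2. A frame for each positive.**

Let $i$ be a positive whose leaf is not contained in $U_1$, and put $v=K^3u$. Let $Z\in\mathcal C(v)$ be the box that the proof of Lemma 3.2 assigns to its maximal $v$-light ancestor. If $Z$ is a slab of a segment with $|A_{\rm top}|<V$, put $F=A_{\rm top}$. Otherwise put $F=Z$.

In either case $F$ lies in a box of $\mathcal C(V)$. That box contains the leaf of $i$, so its $\Gamma$-dilate is regular. Hence $\Gamma F$ is regular.

Discard $i$ if $|Z|<K^2u$, if $Z\subset U_2$, or if $X_i$ is within a fraction $1/K$ of a side length from a face of $Z$. A regular box $S$ contains at most $2m|S|+CL^4$ positives, and $\mathcal C(v)$ has $O(m/K^3)$ boxes. By (2) and Lemma 3.2, only $O(m/K)$ positives are discarded.

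For each remaining positive, $K^2u\le|F|<K^5u$. Write $\ell_j$ for the side lengths of $F$. We claim the following.

- **(F1)** $X_i$ is at distance at least $K^{-4}\ell_j$ from both $j$-faces of $F$. Every other positive in $\Gamma F$ differs from it by at least $K^{-b}\ell_j$ in every coordinate $j$.
- **(F2)** If a cut on the path of $i$ uses coordinate $j$ and has its threshold less than $K^{-4}\ell_j$ from $X_{ij}$, then its node $A$ satisfies $Q_A\subset Q_F$.
- **(F3)** Every node on the path either lies in $F$ or meets $F$ in a box of volume at least $Ku/2$.

Property (F1) holds because each side of $F$ is at most $K^3$ times that of $Z$, and $\Gamma F$ is not crowded. Properties (F2) and (F3) are immediate when $F$ is a node.

Otherwise $F$ is a slab in some coordinate $j_0$, and $|A_{\rm top}|\ge V$. All slabs of the segment then have relative thickness less than $K^{-2}$. Cuts above the segment, and cuts of the segment in coordinates other than $j_0$, are therefore too far from $X_i$ to be relevant to (F2). Cuts of the segment in coordinate $j_0$ have $Q_A\subset Q_F$, and all nodes on the path after it leaves the segment lie in $F$. This proves (F2).

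The remaining nodes on the path contain the box formed by the cross-section of $A_{\rm bot}$ and the interval from $X_{ij_0}$ to the inner face of $F$. Its volume is at least $|F|/(2K)$, which proves (F3).

**Step 3. Softmax cuts.**

If $p=1$, omit this step and set $C_2=0$. Otherwise all weights equal one.

For a softmax cut on the path of $i$, let $N$ be the size of the node, and let $h-1$ be the number of its points strictly between $i$ and the threshold. Given the data and the earlier cuts,

$$P(h\le xN)\le4e^{B_2}x.$$

Also, with conditional probability at least $e^{-B_2}/3$, both children have at most $3N/4$ points. For suitable $C_1,C_2$ depending only on $D,p,B_2$, each of the following fails with probability $O(1/K)$.

- **(L1)** No softmax cut with $N>K^7/\eta$ has $h\le3K^5/\eta$. Indeed, each range of $N$ of ratio $4/3$ receives $O(1)$ softmax cuts in expectation, and the resulting bounds form a geometric series.
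- **(L2)** At most $C_1\log K$ softmax cuts have $K^{-bD-1}/\eta<N\le K^7/\eta$, and at most $C_1\log K$ occur while $i$ is the only positive in its node. Both are binomial tail bounds. In the first case $O(\log K)$ balanced cuts cross the range. In the second, at most $2D$ greedy cuts can occur.
- **(L3)** The product of $h/(8N)$ over the first $2C_1\log K$ softmax cuts with $N\le K^7/\eta$ is at least $K^{-C_2}$. This follows from Markov's inequality, since $(8N/h)^{1/2}$ has bounded conditional mean.

Discard the positives for which any of these fails. Their expected number is $O(m/K)$.

By (F3) and regularity, a node on the path with $N\le K^{-bD-1}/\eta$ lies in $F$. It has no second positive, since by (F1) that would force its volume to be at least $K^{-bD}|F|$. Thus (L2) shows that the product in (L3) includes every softmax cut with $N\le K^7/\eta$.

**Step 4. Cuts either touch the point or stay away.**

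Fix $\alpha$ with $\alpha(b+C_2+10)(D+1)<1/4$, and put $\gamma=K^{-b-C_2}/2$. Then $\gamma^{D+1}\ge\eta^{1/4}$ for small $\eta$.

Along the path, let $\delta$ be $K^{-b}/2$ times the product of $h/(8N)$ over the softmax cuts made so far with $N\le K^7/\eta$. Step 3 gives $\delta\ge\gamma$. We prove by induction that every cut is either a greedy cut touching $i$, or lies at distance at least $\delta\ell_j$ from $X_{ij}$, with $\delta$ updated after the cut.

Consider a cut in coordinate $j$ at a node $A$, at distance $x$ from $X_{ij}$. Since $A$ has more than one point, $i$ has not been touched from both sides in any coordinate. By induction, $A$ extends at least $\delta\ell_{j'}$ from $X_i$ on one side in every coordinate $j'$. We may assume $x<K^{-4}\ell_j$, so $Q_A\subset Q_F$.

If the cut is greedy and does not touch $i$, it touches another positive by Lemma 3.1(a). Since thresholds are midpoints, that positive is within $2x$ of $X_{ij}$ in coordinate $j$. By (F1), $x\ge K^{-b}\ell_j/2$.

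If the cut is a softmax cut, the points between it and $i$ lie in $F$. Hence $h\le3K^5/\eta$, and (L1) gives $N\le K^7/\eta$. The node contains a sub-box of $F$ of volume $\delta\ell_j|Q_A|\ge\gamma^Du$. Therefore

$$N\ge\tfrac12\nu\delta\ell_j|Q_A|,\qquad h\ge8K^{-C_2}N\ge\eta^{-3/4}.$$

Regularity now gives $h\le2\nu x|Q_A|$, so $x\ge\delta\ell_jh/(4N)$. This completes the induction.

**Step 5. The remaining positives are clean.**

Until $i$ has been touched from both sides in one coordinate, its node contains a sub-box of $F$ of volume at least $\gamma^Du$. The node then has more than $k$ negatives, and is not a leaf. Hence the path ends with a second touch in some coordinate $j$.

By regularity, a cut at distance at least $\gamma\ell_j$ has negatives between it and $i$. The two touches are therefore closer than this, and their nodes satisfy

$$Q_A\subset Q_F,\qquad |Q_A|\ge\gamma^{D-1}|Q_F|.$$

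It follows that $|I|\le K\eta\gamma^{1-D}\ell_j\le\gamma\ell_j/2$. Also $Q\subset2K\,Q_A$, so $I\times Q\subset\Gamma F$. Property (F1) and regularity give (C1).

Let $\pi_w$ be the distribution of the weights. For each fixed $w$ with $\pi_w>0$, regularity gives, as $\eta\to0$ and uniformly in $t\le K$,

$$n_w/P_w=(1+o(1))/K,\qquad P_w(t)\ge(1-o(1))\pi_wKt-o(K).$$

Summing over finitely many weights of total probability greater than $1-\varepsilon/2$ gives (C2).

Finally, suppose that $i$ is steered. Then a touch in another coordinate must occur between its two touches in coordinate $j$. This is not the first touch of $i$, so it occurs at a node with $s\le r$ and $w\le r/\eta$. By (F3), that node lies in $F$.

Its volume is at least $\gamma^Du$, so its mean is at most $1/2$. By (F1), the point across the cut is negative. Lemma 3.1(b) shows that the cut removes a fraction at least $1/(5r^2)$ of the weight. By regularity, it removes a fraction at least $1/(6r^2)$ of the volume. The cut is not in coordinate $j$, so it reduces the cross-section by the same fraction. This proves (C3). □

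### The proof of Lemma 3.5

Attach the internal randomness of the algorithm to the addresses of the nodes, and describe each cut by its coordinate and rank. Fix a coordinate $j$. Consider all points, auxiliary ones included, whose $j$-th coordinate lies in $[0,1]$. Given everything else, their $j$-th coordinates are independent and uniform.

Fix a positive $i$ and one side, say the right. Consider the event that $i$ is clean with last coordinate $j$. Let $A,I,Q$ belong to its touch on that side, and call the negatives in $I\times Q$ the *pool*.

We claim that permuting the $j$-th coordinates among pool points of equal weight does not change the point sets or the cross-sections of the nodes on the path of $i$. We argue from the root downward. By (C1), the $j$-side of $A$, and of each ancestor of $A$, contains $I$. There are three kinds of node.

- *An ancestor of $A$ whose cross-section contains $Q$.* It contains the whole pool. Its ordered sequence of labels and weights is unchanged in every coordinate, so it chooses the same cut.
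- *The node $A$, or an ancestor, whose cross-section is contained in $Q$.* Its pool points form a block of negatives immediately after $i$ in coordinate $j$. With unit weights, no ordered sequence changes. With bootstrap weights, only cuts inside this block can change their gain, and by Lemma 3.1(a) these are never optimal. Again the same cut is chosen.
- *A node below $A$ on the path.* It contains no pool point.

No cut in coordinate $j$ on the path separates pool points from each other. Above $A$ this is because $A$ contains both $i$ and a point beyond $I$, and at $A$ the cut touches $i$. Cuts in other coordinates keep their thresholds. The children on the path therefore keep their point sets and cross-sections, which proves the claim.

The permutation consequently preserves $I$, $Q$, the pool, $\rho_i$ and the property of being steered. It also preserves (C1) and (C2) on both sides. For each fixed finite set of points, the event that $i$ is clean with this pool is thus invariant under these permutations, and so is the law of the configuration. We may therefore average over a uniform permutation within each weight class.

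Let $g$ be the distance in coordinate $j$ from $i$ to the next point of $A$ on the chosen side. Under this averaging, the $n_w$ pool points of weight $w$ in $A$ occupy a uniformly random subset of the $P_w$ positions. For $t\le K$, (C2) gives

$$P(\nu|Q_A|g>t)\le\prod_w\Big(1-\frac{P_w(t)}{P_w}\Big)^{n_w}\le e^{\varepsilon-(1-\varepsilon)t}.$$

Also $\nu|Q_A|g\le K$ by (C1). Hence the average of $|Q_A|g$ is at most $e^\varepsilon/((1-\varepsilon)\nu)$.

Let $A',g'$ belong to the first touch and $A'',g''$ to the second. The leaf has cross-section $Q_{A''}$ and width $(g'+g'')/2$, so

$$|\mathcal N_i|=\tfrac12\big(\rho_i|Q_{A'}|g'+|Q_{A''}|g''\big).$$

Apply the bound to each term separately, and sum over $i$ and $j$. □

### The proof of Lemma 3.6

We keep the extended tree and the set $U_1$ from Step 1 of the proof of Lemma 3.4. We first find a number of eligible positives proportional to $m$.

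**Step 1. Many boxes contain close pairs.**

Let $T$ be a large power of two and let $r\ge3T^4$. Call a box *poor* if its positives have total weight greater than $r$, or if it fails the following condition:

> For every sub-box $S$ with $|S|\ge3^{-D}Tu$ and every coordinate $j$, there are two positives in $S$ whose $j$-th coordinates differ by at most $T^{-1/2}u/|Q_S|$.

Being poor is preserved under enlargement. In a box of volume $4^DT^4u$, each such $S$ contains a grid box with sides at least half as long, taken from a family of $T^{C}$ boxes. Slice the grid box along coordinate $j$ into pieces of volume $2^{-D}T^{-1/2}u$. There are at least $T^{3/2}/C$ pieces, and each independently contains two positives with probability at least $1/(CT)$. The displayed condition therefore fails with probability at most $T^Ce^{-\sqrt T/C}$.

Choose $T$ and then $r$ large, depending only on $D$. Apply Lemma 3.3 with $\Gamma=1$ and volume $T^4u$. With probability tending to one, the poor boxes of $\mathcal C(T^4u)$ have a union $U_3$ of volume at most $1/10$.

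The boxes $Z\in\mathcal C(T^2u)$ cover the cube. Discard those contained in $U_1\cup U_3$. Also discard those of volume less than $Tu$, whose total volume is at most $C/T$. Every remaining $Z$, and every $T^4u$-light node containing it, is regular and not poor.

If $Z$ is a node, take that node. If it is a slab with $|A_{\rm top}|<T^4u$, take $A_{\rm top}$. The node has $s\le r$ and $w\le r/\eta$. It has at least $2\cdot3^D>2D$ positives and more than $k$ negatives, so it is a node of the actual tree and has an untouched positive in $Z$. This positive is eligible.

**Step 2. Thin slabs.**

It remains to treat a slab $Z$ with $|A_{\rm top}|\ge T^4u$, say on the left in coordinate $j$. Every slab of its segment has relative thickness less than $T^{-2}$.

The box formed by the middle thirds of the sides of $Z$ contains a close pair of positives $i,i'$, with $X_{ij}<X_{i'j}$. Let $\omega$ be the weight of the part of $Z$ with $j$-th coordinate in $[X_{ij},X_{i'j}]$. By regularity, for large $T$ and small $\eta$,

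$$\omega\le\frac{CT^{-1/2}}{\eta}<\frac1{2\tau},\qquad\text{where }\tau=T^{1/4}\eta. \tag{3}$$

Every node of the segment that contains $i'$ also contains the box $Z'$ formed by the last third of $Z$ in coordinate $j$ and the cross-section of $A_{\rm bot}$.

Call a node *dense* if its mean exceeds $\tau$. With probability tending to one, the positives have total weight at most $2\eta n$. The maximal dense nodes are disjoint, so their total weight is at most $2nT^{-1/4}$. Discard $Z$ if a dense node of its segment contains $i'$. That node contains $Z'$, which has weight at least $\nu|Z|/C$. The slabs discarded in this way therefore have total volume at most $CT^{-1/4}$.

For large $T$, the boxes that remain in Steps 1 and 2 cover at least half of the cube. There are at least $m/(2T^2)$ of them.

Take a remaining thin slab, and consider the last node of its segment that contains $i'$. The box $Z'$ has points to the right of $i'$ in coordinate $j$, and on both sides of $i'$ in every other coordinate. So before this node, $i'$ can only have been touched from the left in coordinate $j$. Since $i\in A_{\rm top}$, such a touch occurs within the segment. Its node $A$ and the right child of $A$ both have mean at most $\tau$.

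We show that this cut cannot be greedy. There are three cases.

- If $\bar Y_L\ge\bar Y_R$, move $i'$ to the left child. With the two means held fixed, the squared error does not increase, and refitting the means strictly reduces it.
- If $\bar Y_L<\bar Y_R$ and $i\in A$, consider the points of $A$ with $j$-th coordinate in $[X_{ij},X_{i'j})$. By (3), their mean is at least $1/\omega>\bar Y_R$. They are therefore not the whole left child, and moving them to the right strictly reduces the squared error.
- If $\bar Y_L<\bar Y_R$ and $i\notin A$, then $i$ was removed from the left in coordinate $j$. The left child together with $i'$ then has weight at most $\omega$. By (1), the gain of the cut is at most $\omega\tau^2$. The cut just after $i'$ has gain at least $(1-\omega\tau)^2/\omega$, which is larger by (3).

Unless a softmax cut touches it in a node that is not dense, $i'$ therefore reaches the last node untouched. The next cut places it in a node contained in $Z$, after at most one touch. Hence $i'$ is eligible.

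**Step 3. Counting.**

By Lemma 3.1(a), the number of greedy cuts is at most $2D$ times the number of positives. Each cut is greedy with conditional probability $p$, so the expected total number of cuts is $O(m)$. In a node that is not dense, a softmax cut touches a positive with probability at most $4e^{B_2}\tau$. The expected number of exceptions in Step 2 is therefore $O(\eta m)$.

Each positive lies in at most $D$ of the boxes. For small $\eta$ and large $n$, the expected number of eligible positives is thus at least $m/(4DT^2)$.

Condition on the data and on the path of a positive up to the first node at which it is eligible. At most $2Dr$ greedy cuts can follow. Since $d<D$, each step is greedy and omits any specified coordinate with conditional probability at least $p/D$. The positive is therefore steered with probability at least $(p/D)^{2Dr}$. We may take

$$c_0=\frac{(p/D)^{2Dr}}{4DT^2}.\qquad\square$$

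### The proof of Theorem 3.1

We have $Ef_n(X)=E\hat y(X)$, so it suffices to consider one tree. Under (S1), conditioning on the size of the subsample reduces the problem to the full sample. Here we use that this size tends to infinity in probability and that $0\le\hat y\le1$.

Next we remove the dependence on $\lambda$. Allow a separate value $\lambda_j$ in each coordinate. The point sets of the nodes do not depend on these values, and each leaf volume is affine in each $\lambda_j$. Hence $E\hat y(X)$ is affine in each $\lambda_j$. Reflecting coordinate $j$ shows that it is unchanged when $\lambda_j$ is replaced by $1-\lambda_j$. It is therefore constant in $\lambda_j$, and we may take $\lambda=1/2$.

Choose $r,c_0$ as in Lemma 3.6, and put $c=c_0/(24r^2)$. Choose $\varepsilon$ so that

$$\frac{e^\varepsilon}{1-\varepsilon}(1-2c)\le1-\frac{3c}{2}.$$

A steered positive contributes at most $1-1/(12r^2)$ to the following sum, by (C3) if it is clean and trivially if it is not. Every other positive contributes at most one. Thus

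$$\sum_{i\text{ clean}}\frac{1+\rho_i}{2}\le\#\{\text{positives}\}-\frac{\#\{\text{steered positives}\}}{12r^2}.$$

The expected number of distinct sampled positives is $(1+o(1))m$ as $n\to\infty$, and $m/\nu=\eta$. The tree predicts at most one on leaves containing a positive, and zero elsewhere. Lemmas 3.4, 3.5 and 3.6 now give

$$\limsup_{n\to\infty}E\hat y(X)\le\Big(1-\frac{3c}{2}\Big)\eta+o(\eta).$$

For all sufficiently small fixed $\eta$, the right side is at most $(1-c)\eta$.

Jensen's inequality gives the lower bound on the mean squared error, so the forest is not weakly consistent. Its loss is bounded by one, so strong consistency would imply weak consistency. It is therefore not strongly consistent either. □
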